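# Local Polynomial Smoothers of Arbitrary Order with Set-Valued Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops limit theory for local polynomial regression of any order $p$ when the outcome is a random convex compact set in $\mathbb R^d$. Unless the target is a singleton, weighted Minkowski averages are shown to be inconsistent for $p\ge2$, and for $p=1$ at boundary points. The paper studies instead the least squares projection of the smoothed support function onto the cone of support functions. Its asymptotic mean squared error and Gaussian limit are derived at interior and boundary points, under local second-moment and smoothness conditions and for targets of any shape. When bias and noise have the same order, the classical limit theorem holds in the uniform norm if and only if the leading bias is convex on every normal cone of the target. Otherwise no convex set-valued estimator satisfies it. For outcomes of bounded diameter, a bound on the linearization error is proved whose stochastic part has optimal order. Simultaneous error tubes follow for bounded outcomes with nondegenerate variance.

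**Keywords:** Local polynomial regression; random sets; support function; Fréchet regression; functional central limit theorem.

## 1 Introduction

Outcomes recorded as sets arise from income brackets, from event times known only between two examinations, and from images of grains or tumors. Suppose that we observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a regressor $X\in\mathbb R^m$ and a random convex compact set $Y\subset\mathbb R^d$. The conditional means of all random vectors lying in $Y$ make up the selection expectation
$$M(x)=\mathbf E[Y\mid X=x].$$

Li, Molchanov, Molinari and Peng (2018), henceforth LMMP, estimate $M(x_0)$ by the Minkowski average $\sum_i\ell_iY_i$ with local linear weights. Their Theorems 4.3 and 4.4 give its mean squared error and a functional central limit theorem at interior points. Both rest on the negative weights being asymptotically negligible. LMMP suggest that higher orders could be treated along the same lines, and they avoid bias correction because it may produce an empty set.

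At higher orders and at the boundary, however, the negative weights persist and the Minkowski average is inconsistent (Proposition 3.1). Smoothing the support functions direction by direction restores consistency, but the result need not be the support function of a set. We project it onto the cone of support functions and determine what this does to its distribution. The question is not settled by consistency, since for $d\ge2$ that cone has empty interior.

Let $h$ be the bandwidth and $N=nh^m$. For all $p$, $m$ and $d$, at interior and boundary points of a convex design region, we prove the following.

1. Under local second-moment and smoothness conditions, the mean squared error has the classical variance term. In the bias term, the classical bias is replaced by its projection onto a tangent cone (Theorem 4.3).
2. With undersmoothing, the functional central limit theorem holds in the uniform norm for every target, including polytopes and lower-dimensional sets. At rate-optimal bandwidths, given a Taylor expansion uniform over directions, we find a necessary and sufficient condition for it (Theorem 4.4).
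3. If $Y$ has bounded diameter, the estimator is linear up to the order of the bias and a stochastic error of order $N^{-1}+hN^{-1/2}$ in the interior, or $N^{-1}+h^{1/2}N^{-1/2}$ at the boundary. These orders are optimal for $p\ge2$ and $p\ge1$, respectively (Theorem 4.5).

The underlying reason is that each linear inequality satisfied by support functions holds for every observation. If it is nearly an equality for $M(x_0)$, its slack at $Y_i$ is a nonnegative variable with small mean, and hence small variance. Thus the noise is weak exactly where the constraint could bind.

**Related literature.** Inference based on support functions was brought to partial identification by Beresteanu and Molinari (2008). The estimator studied here is the local Fréchet estimator of Petersen and Müller (2019), in the polynomial form of Schötz (2022), for the $L_2$-metric between support functions. Those papers give rates in the metric that defines the estimator. Kurisu et al. (2025) describe global Fréchet regression for random sets as a projection, point out that it treats negative weights differently from Minkowski averaging, and obtain $L_2$-rates for $d\le4$. Im and Kurisu (2026) prove minimax bounds for a robust estimator with nonnegative weights, up to second-order smoothness, in a class of spaces that includes convex bodies. These results do not give limit laws in the Hausdorff metric. Miyazaki and Im (2026) obtain limit laws and tubes for outcomes in finite-dimensional manifolds.

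Projection steps have been analyzed for monotonicity constraints by Westling et al. (2020), under strict monotonicity, and by Van Dijcke (2025) for local polynomial estimators of mean quantile functions. Here no strict convexity or curvature is assumed. We use the directional derivative of metric projections due to Zarantonello (1971), and localization of empirical processes through a bound of the variance by the mean, as in Bartlett et al. (2005).

**Structure of the paper.** Section 2 fixes notation and Section 3 defines the estimator. Section 4 contains the main results, Section 5 applies them to error tubes, and Section 6 closes with open points. Proofs are in Appendix A.

## 2 Notation and preliminaries

A *convex body* is a non-empty compact convex subset of $\mathbb R^d$, possibly without interior points, and $B$ is the unit ball. Write $s_A(v)=\max_{y\in A}v^\top y$ and $\|A\|=\max_{y\in A}\|y\|$. Functions on $\mathbb S^{d-1}$ are extended to $\mathbb R^d$ by positive homogeneity of degree one. Let $\mathcal C$ be the space of continuous functions on the sphere with norm $\|\cdot\|_\infty$. The space $L_2$ refers to surface measure, which is counting measure if $d=1$. The $L_2$ and Hausdorff distances are
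$$L(A,A')=\|s_A-s_{A'}\|_2,\qquad d_H(A,A')=\|s_A-s_{A'}\|_\infty .$$
The letters $c,C$ denote positive constants that do not depend on $n$, and $t^\pm=\max(\pm t,0)$.

Support functions form a convex cone $\mathcal S$. Since $s_A(v)\ge v^\top y$ for $y\in A$, we have $\|A\|\le C\|s_A\|_2$, so $\mathcal S$ is closed in $L_2$ by the Blaschke selection theorem. Let $\Pi$ be the $L_2$-projection onto $\mathcal S$.

The regressor takes values in a closed convex set $I\subset\mathbb R^m$ with non-empty interior. We fix a version of the conditional law of $Y$ with $\mathbf E[\|Y\|\mid X=x]<\infty$, so that $s_{M(x)}=\mathbf E[s_Y\mid X=x]$; see Molchanov (2017). For $x_0\in I$ put
$$g_0=s_{M(x_0)},\qquad \varepsilon_i=s_{Y_i}-s_{M(X_i)},\qquad Q=\bigcup_{t>0}(I-x_0)/t .$$
The cone $Q$ equals $\mathbb R^m$ if $x_0$ is an interior point.

**Assumption A** (Kernel and bandwidth)**.** *The kernel $K\ge0$ is bounded and measurable, vanishes for $\|z\|>1$, and satisfies $\int_QK>0$. Moreover $h\to0$ and $N=nh^m\to\infty$.*

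Let $u(z)=(z^k)_{|k|\le p}$ be the vector of monomials of degree at most $p$, and let $z_i=(X_i-x_0)/h$. The local polynomial weights (Fan and Gijbels, 1996) are
$$\ell_i=\ell_i(x_0)=\frac1N\,u(0)^\top\mathcal B_n^{-1}u(z_i)K(z_i),\qquad \mathcal B_n=\frac1N\sum_{i}u(z_i)u(z_i)^\top K(z_i).$$
If the least eigenvalue of $\mathcal B_n$ is below $1/N$, all weights are set to zero. The matrix $\Gamma=\int_Quu^\top K$ is positive definite, and the equivalent kernel is
$$K_*(z)=u(0)^\top\Gamma^{-1}u(z)K(z)\mathbf 1_Q(z).$$
Unless the weights have been set to zero,
$$\sum_i\ell_iz_i^k=\int z^kK_*(z)\,dz=\mathbf 1\{k=0\},\qquad |k|\le p. \tag{1}$$

## 3 Local polynomial smoothing for random sets

Define the convex body $\hat M(x_0)$ by
$$s_{\hat M(x_0)}=\Pi\hat g,\qquad \hat g=\hat g_{x_0}=\sum_i\ell_is_{Y_i}. \tag{2}$$
It is never empty. When the weights sum to one, it minimizes $\sum_i\ell_iL(A,Y_i)^2$ over convex bodies $A$. When they are nonnegative, it equals $\sum_i\ell_iY_i$. For $d=1$ it is the interval between the smoothed endpoints if these are correctly ordered, and their midpoint otherwise.

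**Assumption B** (Observed responses)**.** *For some neighborhood $I_0$ of $x_0$ in $I$,*
$$\lim_{R\to\infty}\sup_{x\in I_0}\mathbf E\big[\|Y\|^2\mathbf 1\{\|Y\|>R\}\mid X=x\big]=0 .$$
*For all $v,v'$, the covariance $\Sigma_x(v,v')=\operatorname{Cov}(s_Y(v),s_Y(v')\mid X=x)$ tends to a limit $\Sigma(v,v')$ as $x\to x_0$.*

The next assumption has three levels of increasing strength. Each result specifies the one it uses.

**Assumption C** (Regression function)**.** *There are $\beta\in(0,p+1]$ and bounded measurable functions $g_k$ on the sphere such that, as $x\to x_0$ in $I$,*
$$r(x)=s_{M(x)}-g_0-\sum_{1\le|k|\le\beta}(x-x_0)^kg_k$$
*satisfies*

*(i) $\|r(x)\|_\infty=O(\|x-x_0\|^\beta)$; or*

*(ii) condition (i) and $\|r(x)\|_2=o(\|x-x_0\|^\beta)$; or*

*(iii) $\|r(x)\|_\infty=o(\|x-x_0\|^\beta)$, with all $g_k$ continuous.*

**Assumption D** (Design)**.** *$X$ has a density $f$ on $I$ that is continuous and positive at $x_0$.*

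Our first result explains why the Minkowski average has to be replaced.

**Proposition 3.1.** *Let $\kappa=\int K_*^-$. Under Assumptions A, B, C(i) and D,*
$$\sum_i\ell_iY_i\ \to\ (1+\kappa)M(x_0)+\kappa\,(-M(x_0))$$
*in probability in the Hausdorff metric. We have $\kappa>0$ if $p\ge2$, or if $p=1$ and $x_0\in\partial I$.*

*Proof.* Given in Appendix A. □

In these cases every width of $M(x_0)$ is overstated by the factor $1+2\kappa$.

## 4 Asymptotic properties of the projected estimator

We first quantify how far a function is from being a support function. Let $\mathbb A$ be the set of tuples $a=(v_1,\dots,v_{d+1})$ of vectors in $\mathbb R^d$ with $\|a\|_1=\sum_j\|v_j\|\le1$. For $g\in\mathcal C$ put
$$\varphi_a(g)=\sum_jg(v_j)-g\Big(\sum_jv_j\Big),\qquad \Delta(g)=\max_{a\in\mathbb A}\,(-\varphi_a(g)).$$
Then $\Delta\ge0$, and $\Delta$ vanishes on $\mathcal S$. Since $|\varphi_a(g)|\le2\|g\|_\infty$, the functional $\Delta$ is 2-Lipschitz on $\mathcal C$.

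The following deterministic tool reduces the study of $\Pi$ to that of $\Delta$. Part (i) is in the spirit of Marshall's lemma and its convex version in Dümbgen et al. (2007). Part (ii) uses a sublinear form of the sandwich theorem of Baron et al. (1994).

**Proposition 4.1.** *Let $g\in\mathcal C$ and $c_d=(d+1)(d+4)/2$. Then*

*(i) $\|\Pi g-s_A\|_\infty\le c_d\|g-s_A\|_\infty$ for every convex body $A$;*

*(ii) $\|\Pi g-g\|_\infty\le(c_d+1)\Delta(g)$.*

*Proof.* Given in Appendix A. □

Next we bound the violation of convexity that sampling noise can cause. For identically distributed sets and $N$ weights of order $1/N$, the bound has order $1/N$, whereas the noise itself has order $N^{-1/2}$.

**Proposition 4.2.** *Let $Y_1,\dots,Y_n$ be independent random convex bodies with $\mathbf E\|Y_i\|<\infty$ and $\operatorname{diam}Y_i\le D$. Let $\ell_i$ be real numbers with $|\ell_i|\le\tau$. Suppose that a convex body $A$ and numbers $\Lambda\ge1$, $\omega\ge0$ satisfy*
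$$\sum_i|\ell_i|\,\varphi_a(s_{\mathbf EY_i})\le\Lambda\,(\varphi_a(s_A)+\omega),\qquad a\in\mathbb A. \tag{3}$$
*For $t\ge1$ put $\theta=\Lambda D\tau t$. Then, with probability at least $1-4e^{-t}$,*
$$\Delta\Big(s_A+\sum_i\ell_i(s_{Y_i}-s_{\mathbf EY_i})\Big)\le C_d\big(\theta+\sqrt{\theta\omega}\big),$$
*where $C_d$ depends only on $d$.*

*Proof.* Given in Appendix A. □

The classical bias of $\hat g$ is $h^\beta b$, where
$$b=\sum_{|k|=\beta}g_k\int z^kK_*(z)\,dz .$$
By (1), $b=0$ unless $\beta=p+1$. Let $\mathcal T_2$ be the $L_2$-closure of $\bigcup_{t>0}(\mathcal S-g_0)/t$. This is a closed convex cone, and we denote by $\bar b$ the projection of $b$ onto it. In particular $\|\bar b\|_2\le\|b\|_2$.

**Theorem 4.3.** *Under Assumptions A, B, C(i) and D,*
$$\mathbf E\,d_H(\hat M(x_0),M(x_0))^2=O(h^{2\beta}+N^{-1}).$$
*If C(ii) holds, then*
$$\mathbf E\,L(\hat M(x_0),M(x_0))^2=h^{2\beta}\|\bar b\|_2^2+\frac{\int K_*^2}{Nf(x_0)}\int_{\mathbb S^{d-1}}\Sigma(v,v)\,dv+o(h^{2\beta}+N^{-1}).$$

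*Proof.* Given in Appendix A. □

With $h\asymp n^{-1/(2\beta+m)}$, the Hausdorff error has order $n^{-\beta/(2\beta+m)}$ for every $d$. This is the optimal rate already for singleton outcomes (Stone, 1980).

Let $\zeta$ be the centered continuous Gaussian process on the sphere with
$$\mathbf E\,\zeta(v)\zeta(v')=\frac{\Sigma(v,v')}{f(x_0)}\int K_*^2 .$$
The *normal cones* of $M(x_0)$ are the sets $\{v\in\mathbb R^d:g_0(v)=v^\top y\}$, $y\in M(x_0)$. Let $\mathcal T$ be the family of functions in $\mathcal C$ that are convex on each of them.

**Theorem 4.4.** *Let Assumptions A, B, C(i) and D hold, and let $\sqrt N\,h^\beta\to\lambda\in[0,\infty)$. Put $\xi_n=\sqrt N\,(s_{\hat M(x_0)}-s_{M(x_0)})$.*

*(i) If $\lambda=0$, then $\xi_n$ converges in distribution in $\mathcal C$ to $\zeta$.*

*(ii) Under C(ii), $\xi_n$ converges in distribution in $L_2$ to $\zeta+\lambda\bar b$.*

*(iii) Under C(iii) and for $\lambda>0$, $\xi_n$ converges in distribution in $\mathcal C$ to $\zeta+\lambda b$ if and only if $b\in\mathcal T$. If $b\notin\mathcal T$, this convergence fails for every estimator whose values are convex bodies.*

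*(iv) Under C(iii), $b\in\mathcal T$ in each of the following cases:*

- *$\beta<p+1$;*
- *$M(x_0)$ has a unique outer unit normal at each boundary point;*
- *$p=1$, $x_0$ is an interior point and $\int zK(z)\,dz=0$. Here C(ii) already gives $\bar b=b$.*

*Proof.* Given in Appendix A. □

**Remark 4.1** (The local linear case)**.** The last case, with $m=1$ and $\beta=2$, is that of LMMP. The weights are then nonnegative with probability tending to one, so (2) is their estimator up to the regularization of the weights. Their assumptions imply A (after rescaling the kernel), B, D and, by dominated convergence, C(ii). Theorem 4.3 therefore contains their expansion, without identically distributed errors or bounded diameters.

Theorem 4.4 gives their limit law for $nh^5=O(1)$, with the uniformity in $v$ of the Taylor expansion made explicit when $\lambda>0$. They state that law for larger bandwidths too, but then more smoothness is needed. This is seen from a singleton outcome whose regression function is $|x-x_0|^{2+\delta}$ near $x_0$, with $\delta$ small.

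**Remark 4.2** (Bias correction)**.** If C(iii) holds with $\beta=2$, then $p=2$ and $h=cn^{-1/(4+m)}$ give a centered Gaussian limit. Thus bias correction by raising the order, as in Calonico et al. (2018), is possible with an estimator that is never empty.

**Remark 4.3** (The condition can fail)**.** Take $I=[0,1]$, $x_0=0$, $p=1$ and $Y=X^2B+\eta$, where $\eta$ is an independent standard normal vector. With $\mu_j=\int_0^1z^jK$, the function $b$ is the constant $(\mu_2^2-\mu_1\mu_3)/(\mu_0\mu_2-\mu_1^2)<0$. Here $\mathcal T=\mathcal T_2=\mathcal S$. Support functions have nonnegative integrals, so $b\notin\mathcal T$ and $\bar b=0$.

We finally determine the size of the linearization error
$$R_n(x_0)=\Big\|s_{\hat M(x_0)}-s_{M(x_0)}-\sum_i\ell_i(x_0)\varepsilon_i\Big\|_\infty .$$
Uniformity in $x_0$ requires one more condition.

**Assumption E** (Uniformity)**.** *The set $I$ is compact, and $X$ has a density bounded above and away from zero on $I$. The kernel is Lipschitz, $K(0)>0$, and $N/\log n\to\infty$. Assumption C(i) holds at every $x_0\in I$ with the same $\beta$, and $\|g_k\|_\infty\le C$ and $\|r(x)\|_\infty\le C\|x-x_0\|^\beta$ for all $x,x_0\in I$.*

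**Theorem 4.5.** *Let Assumption A hold. Put $\omega_n=h^2$ if $x_0$ is an interior point and $\omega_n=h$ otherwise.*

*(i) Suppose that $\operatorname{diam}Y\le D$ and that C(i) and Assumption D hold. For large $n$ and all $t\ge1$,*
$$\mathbf P\Big(R_n(x_0)>C\Big[h^\beta+\frac tN+\sqrt{\frac{\omega_nt}N}\Big]\Big)\le4e^{-t}+Ce^{-cN}.$$
*The constants depend on the conditional law of $Y$ only through the diameter bound and the bounds in C(i).*

*(ii) Suppose that $\operatorname{diam}Y\le D$ and that Assumption E holds. With probability $1-O(1/n)$,*
$$\sup_{x\in I}R_n(x)\le C\Big[h^\beta+\frac{\log n}N+\sqrt{\frac{h\log n}N}\Big].$$

*(iii) Let Assumption D hold, and let $p\ge2$, or $p=1$ and $x_0\in\partial I$. There is a sequence of conditional laws with $\|Y\|\le1$, satisfying C(i) for $\beta=p+1$ uniformly in $n$, such that*
$$\liminf_{n\to\infty}\mathbf P\Big(\inf_A\Big\|s_A-s_{M(x_0)}-\sum_i\ell_i\varepsilon_i\Big\|_\infty\ge c\Big[\frac1N+\sqrt{\frac{\omega_n}N}\Big]\Big)>0,$$
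*where the infimum is over all convex bodies.*

*Proof.* Given in Appendix A. □

Part (iii) shows that no other way of turning the linear smoother into a convex body improves the stochastic terms in (i).

## 5 Simultaneous error tubes

The tubes of LMMP are pointwise in $x_0$. Theorem 4.5(ii) allows us to use the multiplier method of Chernozhukov et al. (2014) over all of $I$, including its boundary.

Let $\sigma(x)^2=\sum_i\ell_i(x)^2$ and $w_i(x)=\ell_i(x)/\sigma(x)$, with $0/0=0$. Draw independent standard normal variables $\eta_i$, independently of the data. For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
$$T^*=\sup_{x\in I}\Big\|\sum_i\eta_iw_i(x)(s_{Y_i}-\hat g_x)\Big\|_\infty .$$

**Theorem 5.1.** *Let Assumptions A and E hold, let $\|Y\|$ be bounded, and let $\inf_{x\in I,\|v\|=1}\Sigma_x(v,v)>0$. If $h=n^{-\gamma}$ with $1/(2\beta+m)<\gamma<1/m$, then for some $c>0$,*
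$$\mathbf P\big(d_H(\hat M(x),M(x))\le\hat c_\alpha\sigma(x)\ \text{for all }x\in I\big)=1-\alpha+O(n^{-c}).$$

*Proof.* Given in Appendix A. □

On this event the tube $\hat M(x)+\hat c_\alpha\sigma(x)B$ contains $M(x)$ for every $x$.

## 6 Conclusions

The limit theory for set-valued local linear regression extends to all polynomial orders and to boundary points once Minkowski averaging is replaced by projection. To first order the projection changes only the bias, and Theorem 4.4 identifies when the classical limit is retained. We have not treated data-driven bandwidths, nor whether some other limit exists in the uniform norm when $b\notin\mathcal T$.

## A Proofs of Main Results

We begin with the linear smoother. Write
$$\hat g=g_0+b_n+\sum_i\ell_i\varepsilon_i,\qquad b_n=\sum_i\ell_is_{M(X_i)}-g_0 .$$
Let $\nu_n$ be the number of indices in the window $\{i:\|z_i\|\le1\}$. Throughout, $n$ is large.

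**Lemma A.1.** *Under Assumptions A and D there are events $E_n$, determined by the design, with $\mathbf P(E_n^c)\le Ce^{-cN}$, on which (1) holds, $\nu_n\le CN$ and $\max_i|\ell_i|\le C/N$. For each bounded measurable $G$ vanishing outside the unit ball,*
$$\frac1N\sum_iG(z_i)\to f(x_0)\int_QG,\qquad \max_i\Big|N\ell_i-\frac{K_*(z_i)}{f(x_0)}\Big|\to0 \tag{4}$$
*in probability. Under C(i), $\|b_n\|_\infty\le Ch^\beta$ on $E_n$. Further, $h^{-\beta}b_n\to b$ in probability, in $L_2$ under C(ii) and in $\mathcal C$ under C(iii).*

*Proof.* The first average in (4) has mean $\int_{(I-x_0)/h}G(z)f(x_0+hz)\,dz$. The domains increase to $Q$ as $h\downarrow0$, so the mean tends to $f(x_0)\int_QG$. By Bernstein's inequality, a fixed deviation from the mean has probability at most $2e^{-cN}$.

Apply this to the entries of $uu^\top K$ and to the indicator of the unit ball. We obtain $\mathcal B_n\to f(x_0)\Gamma$, which gives the second part of (4). We also obtain events $E_n$ on which $\mathcal B_n^{-1}$ and $\nu_n/N$ are bounded. On $E_n$,
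$$b_n=\sum_{1\le|k|\le\beta}h^{|k|}g_k\sum_i\ell_iz_i^k+\sum_i\ell_ir(X_i).$$
Terms with $|k|\le p$ vanish by (1). The remaining claims follow from $\sum_i|\ell_i|\le C$ and (4). □

**Lemma A.2.** *Under Assumptions A, B and D, the processes $Z_n=\mathbf 1_{E_n}\sqrt N\sum_i\ell_i\varepsilon_i$ converge in distribution in $\mathcal C$ to $\zeta$. Moreover $\mathbf E\|Z_n\|_\infty^2\le C$ and $\mathbf E\|Z_n\|_2^2\to\mathbf E\|\zeta\|_2^2$.*

*Proof.* Let $\mathbf E_X$ denote expectation given the design, and let $c_i$ be design-dependent coefficients that vanish outside the window. Symmetrize $W=\sum_ic_i\varepsilon_i$ with independent random signs. Given the data, the process $\sum_i\pm c_is_{Y_i}$ is sub-Gaussian for the metric $(\sum_ic_i^2\|Y_i\|^2)^{1/2}\|v-v'\|$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Sec. 2.2) and Assumption B give, for $0<\delta\le1$,
$$\mathbf E_X\|W\|_\infty^2\le C\sum_ic_i^2,\qquad \mathbf E_X\sup_{\|v-v'\|\le\delta}|W(v)-W(v')|^2\le C\delta^2\log(e/\delta)\sum_ic_i^2. \tag{5}$$
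Taking $c_i=\mathbf 1_{E_n}\sqrt N\ell_i$ yields tightness and the moment bound.

By (4) and Assumption B, the conditional covariance $\sum_ic_i^2\Sigma_{X_i}(v,v')$ is uniformly bounded and tends in probability to that of $\zeta$. This proves the convergence of $\mathbf E\|Z_n\|_2^2$. Since $\max_i|c_i|\le CN^{-1/2}$, the uniform integrability in Assumption B gives the conditional Lindeberg condition. The finite-dimensional distributions therefore converge. □

*Proof of Proposition 3.1.* The support function of the Minkowski average is
$$\sum_i\ell_i^+s_{Y_i}(v)+\sum_i\ell_i^-s_{Y_i}(-v).$$
By (5) with $c_i=\ell_i^\pm$ and by C(i), each $s_{Y_i}$ may be replaced by $g_0$ with a total uniform error $o_P(1)$. By (4), $\sum_i\ell_i^-\to\kappa$ and $\sum_i\ell_i^+\to1+\kappa$.

Put $q(z)=\|z\|^2$ if $x_0$ is an interior point. Otherwise put $q(z)=e^\top z$, where $e$ is the inner unit normal of a hyperplane supporting $I$ at $x_0$. Then $q\ge0$ on $Q$, with strict inequality almost everywhere. In the stated cases (1) gives $\int qK_*=0$ and $\int K_*=1$. This is impossible if $K_*\ge0$ almost everywhere. □

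*Proof of Proposition 4.1.* (i) Let $F\ge0$ be locally Lipschitz on $\mathbb R^d$ and positively homogeneous of degree two, and let $e$ be a unit vector. Since $\partial_eF$ is homogeneous of degree one, the divergence theorem gives
$$\int_{\mathbb S^{d-1}}\partial_eF=(d+1)\int_B\partial_eF=(d+1)\int_{\mathbb S^{d-1}}F(v)\,e^\top v\,dv\le(d+1)\int_{\mathbb S^{d-1}}F. \tag{6}$$
All further integrals in this proof are over the sphere. Recall that a support function is differentiable almost everywhere, and that its gradient at $v$ is the point of the body maximizing $v^\top y$.

Write $\Pi g=s_U$, $\delta=\|g-s_A\|_\infty$ and $\rho=(d+1)\delta/2$. The projection satisfies
$$\int(g-s_U)(s_V-s_U)\le0\quad\text{for every convex body }V. \tag{7}$$

*Lower bound on $s_U$.* Suppose that $R=s_A(e)-s_U(e)>0$. Choose $y\in A$ with $e^\top y=s_A(e)$, and take $V=\operatorname{conv}(U\cup\{y\})$. Then
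$$\psi(v)=s_V(v)-s_U(v)=(v^\top y-s_U(v))^+$$
has a positive integral. Since $g(v)\ge v^\top y-\delta$ on the sphere, (7) gives $\int\psi^2\le\delta\int\psi$. Also $\partial_es_U\le s_U(e)$, so $\partial_e(\psi^2)\ge2R\psi$ almost everywhere. Applying (6) to $\psi^2$ yields $2R\le(d+1)\delta$. Hence
$$H(v)=s_U(v)-s_A(v)+\rho\|v\|\ge0\quad\text{for all }v. \tag{8}$$

*Upper bound on $s_U$.* Suppose that $s_A(e)+\rho<t<s_U(e)$, and take $V=\{y\in U:e^\top y\le t\}$. This set is non-empty because, by (8),
$$\min_{y\in U}e^\top y=-s_U(-e)\le-s_A(-e)+\rho\le s_A(e)+\rho .$$
Now $\psi=s_U-s_V\ge0$ has a positive integral. By (7), $\int(s_U-g)\psi\le0$, so
$$\int H\psi\le(\delta+\rho)\int\psi .$$

Consider $v\ne0$ at which $s_U$, $s_V$ and $s_A$ are differentiable. If $\psi(v)=0$, then $\nabla\psi(v)=0$. If $\psi(v)>0$, then $\nabla s_U(v)\in U\setminus V$, so $\partial_es_U>t\ge\partial_es_V$. In that case $\partial_e\psi>0$ and $\partial_eH\ge t-s_A(e)-\rho$. In both cases,
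$$\partial_e(H\psi)\ge(t-s_A(e)-\rho)\,\psi .$$
Applying (6) to $H\psi$ gives $t-s_A(e)\le\rho+(d+1)(\delta+\rho)=c_d\delta$. Letting $t\uparrow s_U(e)$ and recalling (8) proves (i).

(ii) Put $G(v)=g(v)+\Delta(g)\|v\|$. Let $P\subset\mathbb R^{d+1}$ be the convex cone generated by the graph of $G$, and let $s(v)=\inf\{t:(v,t)\in P\}$. By Carathéodory's theorem for cones, each $(v,t)\in P$ equals $\sum_{j=1}^{d+1}(v_j,G(v_j))$ for some $v_j$. The definition of $\Delta$ and homogeneity then give $t\ge g(v)$.

Thus $g\le s\le G$. The function $s$ is finite and sublinear, so $s=s_A$ for a convex body $A$, and $\|g-s_A\|_\infty\le\Delta(g)$. Now apply (i) and the triangle inequality. □

*Proof of Proposition 4.2.* We may assume $\theta>0$. Write $\phi_i(a)=\varphi_a(s_{Y_i})\ge0$. This quantity is unchanged by translating $Y_i$. Moving a point of $Y_i$ to the origin shows that $|\phi_i(a)-\phi_i(a')|\le2D\|a-a'\|_1$. Together with nonnegativity, this gives
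$$(\phi_i(a)-\phi_i(a'))^2\le2D\|a-a'\|_1\,(\phi_i(a)+\phi_i(a')). \tag{9}$$

Put $W_a=\sum_i\ell_i(\phi_i(a)-\mathbf E\phi_i(a))$ and $\mathbb A(r)=\{a\in\mathbb A:\varphi_a(s_A)\le r\}$. For $a,a'\in\mathbb A(r)$, the summands of $W_a-W_{a'}$ are bounded by $4D\tau\|a-a'\|_1$. By (9) and (3),
$$\operatorname{Var}(W_a-W_{a'})\le4\Lambda D\tau(r+\omega)\|a-a'\|_1 .$$

Let $d'=d(d+1)$ and $\mathcal N_0=\{0\}$. For $j\ge1$ choose a $2^{-j}$-net $\mathcal N_j\subset\mathbb A(r)$ with at most $(1+2^{j+1})^{d'}\le e^{2d'j}$ points. Link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ within distance $2^{1-j}$.

Fix $t'\ge1$ and put $t_j=t'+(2d'+1)j$. By Bernstein's inequality, the increment of $W$ along a link of level $j$ exceeds
$$C\Big(\sqrt{\Lambda D\tau(r+\omega)2^{-j}t_j}+D\tau2^{-j}t_j\Big)$$
in absolute value with probability at most $2e^{-t_j}$. These probabilities sum over all links to at most $2e^{-t'}$. Since $W_0=0$ and $W$ is continuous, with probability at least $1-2e^{-t'}$,
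$$\sup_{a\in\mathbb A(r)}|W_a|\le C'_d\Big(\sqrt{\Lambda D\tau t'(r+\omega)}+\Lambda D\tau t'\Big). \tag{10}$$

Let $\rho=\theta+\sqrt{\theta\omega}$. Apply (10) with $r=2^l\rho$ and $t'=t+l\le(1+l)t$, for $l=0,1,\dots$. With probability at least $1-4e^{-t}$, simultaneously for all $l$,
$$\sup_{a\in\mathbb A(2^l\rho)}|W_a|\le3C'_d\,\rho\,(1+l)2^{l/2}.$$
Given $a$, take the least $l$ with $a\in\mathbb A(2^l\rho)$. Then $\varphi_a(s_A)\ge(2^{l-1}-1)\rho$, and so
$$-\varphi_a(s_A)-W_a\le\rho\,\sup_{l\ge0}\big(1-2^{l-1}+3C'_d(1+l)2^{l/2}\big).$$
The supremum is finite and depends only on $d$. Maximizing over $a$ completes the proof. □

For the main theorems we need another description of $\mathcal T$. Let $\mathbb A_0=\{a\in\mathbb A:\varphi_a(g_0)=0\}$. If $y\in M(x_0)$ maximizes $(\sum_jv_j)^\top y$, then $\varphi_a(g_0)=\sum_j(g_0(v_j)-v_j^\top y)$ is a sum of nonnegative terms. Also, $g_0$ is linear on each normal cone. Hence $a\in\mathbb A_0$ exactly when all $v_j$ lie in a common normal cone, and
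$$\mathcal T=\{g\in\mathcal C:\varphi_a(g)\ge0\text{ for all }a\in\mathbb A_0\}. \tag{11}$$
In particular, $\mathcal T$ is a closed convex cone in $\mathcal C$ that contains every set $(\mathcal S-g_0)/t$. Define
$$\Pi_tg=\frac{\Pi(g_0+tg)-g_0}t,$$
which is the $L_2$-projection of $g$ onto $(\mathcal S-g_0)/t$.

**Lemma A.3.** *Let $t_n>0$ tend to zero.*

*(i) If $g^{(n)}\to g$ in $\mathcal C$ and $g\in\mathcal T$, then $\Pi_{t_n}g^{(n)}\to g$ in $\mathcal C$. Consequently $\mathcal T\subset\mathcal T_2$.*

*(ii) If $g^{(n)}\to g$ in $L_2$, then $\Pi_{t_n}g^{(n)}$ converges in $L_2$ to the projection $\bar g$ of $g$ onto $\mathcal T_2$.*

*(iii) Under Assumptions A, B, C(i) and D, both $\zeta$ and $-\zeta$ belong to $\mathcal T$ almost surely.*

*Proof.* (i) By Proposition 4.1(ii),
$$\frac{\|\Pi_{t_n}g^{(n)}-g^{(n)}\|_\infty}{c_d+1}\le2\|g^{(n)}-g\|_\infty+\max_{a\in\mathbb A}\Big(-\varphi_a(g)-\frac{\varphi_a(g_0)}{t_n}\Big).$$
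The maximum is nonnegative, so a maximizer $a_n$ satisfies $0\le\varphi_{a_n}(g_0)\le2t_n\|g\|_\infty$. All cluster points of $(a_n)$ therefore lie in $\mathbb A_0$. The maximum is at most $-\varphi_{a_n}(g)$, whose upper limit is nonpositive by (11).

(ii) This is the result of Zarantonello (1971), and we recall the argument. As $t\downarrow0$, the sets $(\mathcal S-g_0)/t$ increase to a dense subset of $\mathcal T_2$. Hence
$$\|\Pi_tg-\bar g\|_2^2\le\|g-\Pi_tg\|_2^2-\|g-\bar g\|_2^2\to0.$$
Since $\Pi_t$ is nonexpansive in $L_2$, we may replace $g$ by $g^{(n)}$.

(iii) Fix $a\in\mathbb A_0$. Since $0\le\varphi_a(s_Y)\le2\|Y\|$,
$$\mathbf E[\varphi_a(s_Y)^2\mid X=x]\le2R\,\varphi_a(s_{M(x)})+4\,\mathbf E\big[\|Y\|^2\mathbf 1\{\|Y\|>R\}\mid X=x\big].$$
As $x\to x_0$, we have $\varphi_a(s_{M(x)})\to\varphi_a(g_0)=0$. Letting then $R\to\infty$ shows that the conditional variance of $\varphi_a(s_Y)$ tends to zero. The variance of $\varphi_a(\zeta)$ is a multiple of this limit, so $\varphi_a(\zeta)=0$ almost surely. By continuity in $a$ and separability, this holds for all $a\in\mathbb A_0$ simultaneously. Now use (11). □

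*Proof of Theorem 4.3.* The weights always satisfy $|\ell_i|\le C$ and vanish outside the window. Since $\mathbf E\nu_n^4=O(N^4)$, the Cauchy–Schwarz inequality gives
$$\mathbf E\big[\|\hat g-g_0\|_\infty^2\mathbf 1_{E_n^c}\big]\le C\,\mathbf E\big[(1+\nu_n)^2\mathbf 1_{E_n^c}\big]=o(1/N).$$
By Proposition 4.1(i), the event $E_n^c$ thus contributes $o(1/N)$ to both risks. The Hausdorff bound follows from that proposition and Lemmas A.1 and A.2.

For the expansion put $t_n=(h^{2\beta}+1/N)^{1/2}$. It suffices to consider subsequences along which $h^\beta/t_n\to\lambda_1$ and $N^{-1/2}/t_n\to\lambda_2$. Then $W_n=\mathbf 1_{E_n}(\hat g-g_0)/t_n$ converges in distribution in $L_2$ to $\lambda_1b+\lambda_2\zeta$.

By Lemma A.3(i) and (iii), $\mathcal T_2+\lambda_2\zeta=\mathcal T_2$ almost surely. The projection of $\lambda_1b+\lambda_2\zeta$ onto $\mathcal T_2$ is therefore $\lambda_1\bar b+\lambda_2\zeta$. By Lemma A.3(ii) and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1),
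$$\mathbf 1_{E_n}\frac{s_{\hat M(x_0)}-g_0}{t_n}=\Pi_{t_n}W_n\ \xrightarrow{d}\ \lambda_1\bar b+\lambda_2\zeta\quad\text{in }L_2. \tag{12}$$

Moreover $\|\Pi_{t_n}W_n\|_2^2\le\|W_n\|_2^2\le C+2\|Z_n\|_2^2$. The variables $\|Z_n\|_2^2$ are uniformly integrable, because they converge in distribution together with their means. The second moment of the norm in (12) thus tends to $\lambda_1^2\|\bar b\|_2^2+\lambda_2^2\,\mathbf E\|\zeta\|_2^2$, which is the assertion. □

*Proof of Theorem 4.4.* Part (ii) follows from (12).

On $E_n$ we have $\xi_n=\Pi_{t_n}(Z_n+\sqrt N\,b_n)$, now with $t_n=N^{-1/2}$. In the settings of (i) and (iii), Lemmas A.1 and A.2 show that $Z_n+\sqrt N\,b_n$ converges in distribution in $\mathcal C$ to $\zeta+\lambda b$. If $\lambda=0$ or $b\in\mathcal T$, this limit lies in $\mathcal T$ almost surely by Lemma A.3(iii). Lemma A.3(i) and the extended continuous mapping theorem give (i) and sufficiency in (iii).

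Conversely, for any random convex bodies $\tilde M_n$, the function $\sqrt N(s_{\tilde M_n}-g_0)$ lies in the closed set $\mathcal T$. If it converges in distribution to $\zeta+\lambda b$, then $\zeta+\lambda b\in\mathcal T$ almost surely. Adding $-\zeta\in\mathcal T$ gives $b\in\mathcal T$.

In the first case of (iv), $b=0$. In the second, every normal cone is a ray or $\{0\}$, so $\mathcal T=\mathcal C$. In the third we may assume $\beta=2$. The matrix $\Gamma$ is block diagonal, so $K_*=K/\int K$ is a probability density with mean zero, and
$$b=\lim_{h\to0}h^{-2}\Big(\int s_{M(x_0+hz)}K_*(z)\,dz-g_0\Big).$$
The integral is a support function. The limit holds in $\mathcal C$ under C(iii), giving $b\in\mathcal T$, and in $L_2$ under C(ii), giving $b\in\mathcal T_2$. □

*Proof of Theorem 4.5.* (i) For $x\in I$ with $\|x-x_0\|\le h$, Assumption C(i) gives
$$\varphi_a(s_{M(x)})\le\varphi_a(g_0)+C(h+h^\beta). \tag{13}$$
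If $x_0$ is an interior point, we may add the nonnegative term $\varphi_a(s_{M(2x_0-x)})$. The linear terms of the expansion cancel, so
$$\varphi_a(s_{M(x)})\le\varphi_a(s_{M(x)}+s_{M(2x_0-x)})\le2\varphi_a(g_0)+C(h^2+h^\beta).$$

Condition on a design in $E_n$. Then (3) holds with $A=M(x_0)$, $\Lambda=C$ and $\omega=\omega_n+h^\beta$, and we may take $\tau=C/N$. Combine Proposition 4.2 with $\|b_n\|_\infty\le Ch^\beta$ and $\sqrt{h^\beta t/N}\le h^\beta+t/N$. With conditional probability at least $1-4e^{-t}$,
$$\Delta(\hat g)\le C\big(h^\beta+t/N+\sqrt{\omega_nt/N}\big). \tag{14}$$
The claim follows because, by Proposition 4.1(ii),
$$R_n(x_0)\le(c_d+1)\Delta(\hat g)+\|b_n\|_\infty. \tag{15}$$

(ii) Shrinking a fixed ball in $I$ towards $x$ shows that $(I-x)/h$ contains a ball of fixed radius on which $K\ge K(0)/2$, for all $x\in I$. By compactness, the least eigenvalue of $\mathbf E\mathcal B_n(x)$ is bounded below uniformly in $x$.

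The entries of $\mathcal B_n(x)$ are Lipschitz in $x$, with constants bounded by a power of $n$. Take a sufficiently fine grid of at most $n^C$ points of $I$. At each grid point apply Bernstein's inequality to these entries and to the number of design points within distance $2h$. This gives an event $E_n'$, of probability $1-O(1/n)$, on which $\mathcal B_n(x)^{-1}$ is uniformly bounded and the bounds of Lemma A.1 hold at every $x\in I$.

Condition on a design in $E_n'$. The weights are then Lipschitz in $x$, again with constants bounded by a power of $n$. Since $0\le\varphi_a(s_{Y_i})\le2D$,
$$|\Delta(\hat g_x)-\Delta(\hat g_{x'})|\le2D\sum_i|\ell_i(x)-\ell_i(x')|.$$
Hence $\sup_x\Delta(\hat g_x)$ is within $1/n$ of the maximum over a grid of at most $n^C$ points. Inequality (13) holds uniformly in $x_0$, so (14) holds at each grid point with $h$ in place of $\omega_n$. Take $t=C\log n$, apply a union bound, and use (15).

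(iii) Take $q$ from the proof of Proposition 3.1. Let $Y=\chi B$, where $\chi\in\{0,1\}$ and
$$\mathbf P(\chi=1\mid X=x)=\pi(x)=\min\{1/2,\ 1/N+q(x-x_0)\}.$$
In a fixed neighborhood of $x_0$, $s_{M(x)}=\pi(x)$ is a polynomial in $x$ of degree at most $p$ with bounded coefficients. In the window, $\pi(X_i)=1/N+\omega_nq(z_i)$.

On $E_n$ we have $b_n=0$, so $g_0+\sum_i\ell_i\varepsilon_i$ is constant on the sphere, with value $S_n=\sum_i\ell_i\chi_i$. Since $s_A(v)+s_A(-v)\ge0$, its uniform distance from $\mathcal S$ is at least $S_n^-$.

If the claim failed for every $c>0$, then $S_n^-=o_P(1/N+\sqrt{\omega_n/N})$ along a subsequence. Passing to a further subsequence, one of the following cases applies.

*Case $N\omega_n\to\infty$.* Given the design, $S_n$ has mean $1/N$ and summands bounded by $C/N$, and both are $o(\sqrt{\omega_n/N})$. By (4), its conditional variance is
$$\frac{\omega_n}N\Big(\frac{\int qK_*^2}{f(x_0)}+o_P(1)\Big).$$
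So $\sqrt{N/\omega_n}\,S_n$ has a nondegenerate centered normal limit, a contradiction.

*Case $N\omega_n\le C$.* Now $1/N\le\pi(X_i)\le C/N$ in the window. Since $\kappa>0$, (4) shows that, with probability tending to one, at least $cN$ indices have $\ell_i\le-c/N$. Consider the event that one of these has $\chi_i=1$ while all other $\chi_j$ in the window vanish. Its conditional probability is at least $cN\cdot N^{-1}(1-C/N)^{CN}$, which is bounded away from zero. On this event $S_n^-\ge c/N$, again a contradiction. □

*Proof of Theorem 5.1.* We use three facts about a centered Gaussian vector $G\in\mathbb R^J$, $J\ge3$, whose variances lie in $[c,C]$. Here $|\cdot|_\infty$ is the maximum norm and distances between laws are Kolmogorov distances.

- (a) Let $W$ be a sum of $n$ independent centered vectors with entries bounded by $\tau$, having the covariance of $G$. The distance between $|W|_\infty$ and $|G|_\infty$ is $O((\tau^2\log^7(Jn))^{1/6})$ (Chernozhukov et al., 2017, Proposition 2.1).
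- (b) The probability that $|G|_\infty$ falls in a given interval of length $\delta$ is $O(\delta\sqrt{\log J})$ (Nazarov's inequality; ibid., Lemma A.1).
- (c) Changing each covariance entry by at most $\delta\le1$ changes the law of $|G|_\infty$ by $O(\delta^{1/3}\log^{2/3}(J/\delta))$ (Chernozhukov et al., 2015, Theorem 2).

Condition on a design in $E_n'$. Call a quantity *small* if it is $O(n^{-c})$ for some $c>0$, uniformly over such designs.

The weights sum to one and at most $CN$ of them are nonzero, so $\sigma(x)^2\ge c/N$. Hence $|w_i(x)|\le CN^{-1/2}$, while $\sum_iw_i(x)^2=1$. Put
$$T=\sup_{x\in I}\frac{d_H(\hat M(x),M(x))}{\sigma(x)},\qquad W(x,v)=\sum_iw_i(x)\varepsilon_i(v).$$
The choice of $\gamma$ makes $\sqrt Nh^\beta+N^{-1/2}\log n+\sqrt{h\log n}$ small. By the conditional proof of Theorem 4.5(ii), $|T-\sup|W||$ is therefore small outside an event of probability $O(1/n)$.

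The summands in $W$ and $T^*$ are Lipschitz in $(x,v)$, with constants bounded by a power of $n$, provided $\max_i|\eta_i|\le n$. This proviso fails with small probability. Both suprema can thus be replaced, with small error, by maxima over a grid of $J\le n^C$ points. Let $G$ be Gaussian with the covariance of $W$ on this grid, and let $F$ be the distribution function of $|G|_\infty$. By (a) and (b), the law of $T$ is at a small distance from $F$.

By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ the sums
$$\sum_i\ell_i(x)\varepsilon_i(v)\quad\text{and}\quad\sum_iw_i(x)w_i(x')\big(\varepsilon_i(v)\varepsilon_i(v')-\Sigma_{X_i}(v,v')\big)$$
are $O(\sqrt{\log n/N})$ at all grid points. On this event, whenever $w_i(x)\ne0$, the residual $s_{Y_i}(v)-\hat g_x(v)$ differs from $\varepsilon_i(v)$ by $O(h+h^\beta+\sqrt{\log n/N})$. Since $\sum_i|w_i(x)w_i(x')|\le1$, the covariance of the multiplier process differs from that of $G$ by a small amount. By (b) and (c), the law of $T^*$ given the data is at a small distance from $F$.

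Let $\delta_n$ be a small bound for both distances. The function $F$ is continuous by (b), so $|F(\hat c_\alpha)-(1-\alpha)|\le\delta_n$ outside an event of probability $O(1/n)$. Then $\hat c_\alpha$ lies between two points, determined by the design, at which $F$ equals $1-\alpha\mp\delta_n$. It follows that
$$|\mathbf P(T\le\hat c_\alpha\mid X_1,\dots,X_n)-(1-\alpha)|\le2\delta_n+O(1/n)$$
on $E_n'$. Averaging over the design completes the proof. □
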